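\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Ga{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{When is the Temporal Difference fix point better than the Bellman Residual minimizer? Always, on average, and typically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the value errors of the Temporal Difference fix point (TD) and of the Bellman Residual minimizer (BR) in linear policy evaluation, for isotropic Gaussian rewards. TD is at least as good as BR for \emph{every} feature space if and only if the chain is reversible. Our main result is that for \emph{typical} feature spaces no such structure is needed. Take any well-conditioned problem, on-policy or off-policy, whose transition matrix is not close to a multiple of the identity. With $m$ isotropic Gaussian features, TD beats BR with probability $1-O(1/m)$, as long as $m$ stays below an explicit fraction of the number of states. In a larger range of $m$, TD is better \emph{on average} if and only if the key matrix $\Xi(I-\gamma P)$ has a positive semidefinite symmetric part; otherwise its expected error is infinite. This proves, for general chains, the pattern that \citet{scherrer} observed in simulations. The comparison rests on an inequality for Green's functions of Markov chains, and fails for general linear systems.
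\end{abstract}

\section*{Introduction}

There are two classical one-step methods for approximating the value of a policy in a linear space: computing the {\bf Temporal Difference fix point} (TD) and minimizing the {\bf Bellman Residual} (BR). \citet{scherrer} asked which one should be used. He showed that both are oblique projections of the value, and derived tight worst-case bounds. These bounds did not predict the winner in his simulations with random rewards and random features. There, TD won more often, and yet BR was better on average.

We explain these observations by comparing the two errors themselves. Section~\ref{sec:framework} sets up the framework. Section~\ref{sec:always} characterizes the problems on which TD wins for every feature space. Section~\ref{sec:tail} identifies a condition under which its average error is infinite. Section~\ref{sec:main} contains the main contribution, which is that TD typically wins on general Markov chains, and discusses earlier work. Section~\ref{sec:examples} works out two examples.

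\section{Framework and Notations}
\label{sec:framework}

\paragraph{The model}
A fixed policy induces a Markov chain on $N$ states with {\bf transition matrix} $P=(p_{ij})$. We are given a {\bf discount factor} $\gamma\in(0,1)$ and a {\bf sampling distribution} $\xi>0$, and we write $\Xi=\operatorname{diag}(\xi)$. Errors are measured in the $\xi$-weighted quadratic norm. To make this norm Euclidean, we multiply rewards, values and features by $\Xi^{1/2}$ once and for all. The {\bf value} of a reward $r$ is then $v=Kr$, where
\[
L=\Xi^{1/2}(I-\gamma P)\Xi^{-1/2},\qquad K=L^{-1},\qquad H=\tfrac12(L+L').
\]
A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\paragraph{Three classes of problems}
The problem is {\bf reversible} if $\xi_ip_{ij}=\xi_jp_{ji}$ for all $i,j$, that is if $L=L'$. It is {\bf on-policy} if $\xi$ is stationary for $P$, in which case $\|I-L\|\le\gamma$ \citep{tvr}. We call it {\bf monotone} if $H\succeq0$, that is if $\Xi(I-\gamma P)$ has a positive semidefinite symmetric part. The strict form of this condition is the usual sufficient condition for the stability of TD learning \citep{emphatic}. Each of the three classes is contained in the next.

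\paragraph{The two methods}
Let $\Phi$ be an $N\times m$ {\bf feature} matrix of rank $m$, with $1\le m<N$. For a square matrix $A$, let
\[
\Gamma_A=\Phi(\Phi'A\Phi)^{-1}\Phi'
\]
when the inverse exists. This depends only on $\spn\Phi$, and $\Gamma_AA$ is the projection onto $\spn\Phi$ orthogonally to $\spn(A'\Phi)$. The two solutions and their errors are
\[
\hat v_{TD}=\Gamma_Lr,\quad \hat v_{BR}=\Gamma_{L'L}L'r,\qquad
e_{TD}=\|v-\hat v_{TD}\|,\quad e_{BR}=\|v-\hat v_{BR}\|.
\]
The residual $r-L\hat v_{BR}$ is the orthogonal projection of $r$ onto $\spn(L\Phi)^\perp$. In particular $e_{BR}\le\|K\|\|r\|$.

\paragraph{Random rewards}
Unless stated otherwise, $r$ is a standard Gaussian vector. It is thus isotropic for the norm in which errors are measured. For uniform $\xi$, this means i.i.d.\ rewards. The zero approximation has mean squared error $\|K\|_F^2$. Expanding the squares shows that each method improves on it by a {\bf gain}: we have $\E_re^2=\|K\|_F^2-\Ga$, with
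\begin{equation}
\label{gains}
\Ga_{TD}=2\tr(K'\Gamma_L)-\|\Gamma_L\|_F^2,\qquad \Ga_{BR}=\tr\Gamma_{L'L}.
\end{equation}

\section{A Comparison for Every Feature Space}
\label{sec:always}

\begin{proposition}
\label{prop:always}
Fix $1\le m<N$. The following are equivalent.
\begin{enumerate}
\item[(1)] The problem is reversible.
\item[(2)] For every $\Phi$, the TD solution exists and $\Pr_r(e_{TD}>x)\le\Pr_r(e_{BR}>x)$ for all $x$.
\item[(3)] For every $\Phi$, the TD solution exists and $\E_re_{TD}^2\le\E_re_{BR}^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (1), so that $L$ is symmetric positive definite. Let the columns of $U$ be an orthonormal basis of $\spn(L\Phi)^\perp$. Then $v-\hat v_{BR}=KUU'r$. The vector $y=v-\hat v_{TD}$ satisfies $\Phi'Ly=0$ and $U'Ly=U'r$, so that $y=U(U'LU)^{-1}U'r$. Since $L^{1/2}U(U'LU)^{-1}U'L^{1/2}$ is an orthogonal projection, $(U'LU)^{-1}\preceq U'KU$. The ordered singular values therefore satisfy
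\[
\sigma_j\big((U'LU)^{-1}\big)\le\sigma_j(U'KU)\le\sigma_j(KU).
\]
Each squared error has the law of $\sum_j\sigma_j^2z_j^2$ with independent standard Gaussians $z_j$. This gives (2), and (2) implies (3).

Assume (3). Take an orthonormal eigenbasis of $L'L$, and let $S=\spn\Phi$ be spanned by any $m$ of its vectors. Then $\Gamma_{L'L}L'L$ is the orthogonal projection onto $S$, so BR returns the best approximation for every reward. By (3), so does TD. The kernel $(L'S)^\perp$ of $\Gamma_LL$ must then be $S^\perp$, that is $L'S=S$. Since $m<N$, the line spanned by each basis vector is an intersection of such spaces $S$. Hence $L'$ is diagonal in an orthonormal basis, and so is symmetric.
\end{proof}

On every non-reversible problem, some features thus favor BR. We now draw the features at random, to see how much such features matter.

\section{Infinite Average Errors}
\label{sec:tail}

\begin{proposition}
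\label{prop:tail}
Assume that the problem is not monotone, and let $1\le m<N$. Let $\Phi$ have a density that is bounded below by a positive constant near $0$. Let $r$ be independent of $\Phi$, with any law not concentrated on a hyperplane. Then the TD solution exists almost surely, and
\[
\liminf_{x\to\infty}x\,\Pr(e_{TD}>x)>0,\qquad \liminf_{x\to\infty}x\,\Pr(e_{TD}>x\,e_{BR})>0 .
\]
In particular $e_{TD}$ and $e_{TD}/e_{BR}$ have infinite expectation.
\end{proposition}

\begin{proof}
The principal minors of $L$ equal those of the strictly diagonally dominant matrix $I-\gamma P$, and so are nonzero. Hence $\det(\Phi'L\Phi)$ is a nonzero polynomial in $\Phi$, whatever the number of columns. This gives existence. For the lower bounds we may assume that $\Phi$ is uniform on a small cube centered at $0$.

Write $\Phi=(\Phi_0,\phi)$, where $\phi$ is the last column, and let $\mathcal V=\spn(L'\Phi_0)^\perp$. This space has dimension $N-m+1\ge2$, and every space of that dimension arises in this way. The matrix $H$ has a negative eigenvalue and a positive trace, so it is indefinite on some plane. Thus there is a nonempty open set of $\Phi_0$, invariant under scaling, on which $\Phi_0'L\Phi_0$ is invertible and $H$ is indefinite on $\mathcal V$. (If $m=1$, simply take $\mathcal V=\R^N$ and $\Gamma_0=0$ below.)

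Fix such a $\Phi_0$ in the cube. Then $\R^N=\spn\Phi_0\oplus\mathcal V$. Let $y$ be the component of $\phi$ in $\mathcal V$. Let $\Gamma_0r$ be the TD solution for $\Phi_0$, and $z=v-\Gamma_0r\in\mathcal V$ its error. Checking the equations $\Phi'L(v-\hat v_{TD})=0$ gives
\[
v-\hat v_{TD}=z-\frac{y'Lz}{y'Hy}\,y .
\]
Choose a small $y_0\in\mathcal V$ at which the form $y'Hy$ on $\mathcal V$ vanishes and its gradient does not. The linear form $r\mapsto y_0'Lz=y_0'(I-L\Gamma_0)r$ is nonzero, since $y_0\notin\spn\Phi_0$. It is therefore nonzero at $r$ with positive probability. For such an $r$, $\|(y'Lz)y\|$ is bounded below near $y_0$. The probability that $y$ lies near $y_0$ and $|y'Hy|\le\varepsilon$ is at least a constant times $\varepsilon$. So $\liminf_x x\,\Pr(e_{TD}>x\mid\Phi_0,r)>0$ on a set of $(\Phi_0,r)$ of positive probability. Both claims follow from Fatou's lemma and $e_{BR}\le\|K\|\|r\|$.
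\end{proof}

This applies to the simulations of \citet{scherrer}, which use features uniform on $[-1,1]$ and chains that end in an absorbing state. Suppose that $\gamma\ge0.9$, that $\xi_N\le\xi_{N-1}$ and that $p_{N-1,N}$ is close to $1$. Then the last $2\times2$ principal minor of $H$ is negative. As soon as this event has positive probability, the expectation of $e_{TD}/e_{BR}$ estimated there is infinite for every $m<N$.

\section{Typical Features Favor TD}
\label{sec:main}

From now on $\Phi$ has independent standard Gaussian entries and is independent of $r$. Equivalently, $\spn\Phi$ is a uniformly random subspace. The two methods coincide when $L$ is a multiple of the identity, and we measure the distance to this case by
\[
\Delta=\frac1N\Big\|L-\frac{\tr L}{N}I\Big\|_F^2,\qquad\text{where }\ \tr L=N-\gamma\sum_ip_{ii}.
\]
For instance, $\Delta\ge\gamma^2/b$ if $\xi$ is uniform and each state has no self-loop and at most $b$ successors. Our main result is the following.

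\begin{proposition}
\label{prop:main}
For every $B\ge2$ there are constants $c,C>0$ with the following property. Assume that $\|L\|\le B$, $\|K\|\le B$ and $m\ge C$, and that one of these conditions holds:
\begin{enumerate}
\item[(a)] $P$ and $\xi$ are arbitrary, and $m\le\dfrac{(\tr L)^2}{36N\|L\|^2}$;
\item[(b)] the problem is monotone, and $m\le\Big(1-\dfrac1B\Big)\dfrac{\tr L}{2\|L\|}$;
\item[(c)] the problem is on-policy, $m\le(1-1/B)N$, and either $L$ is normal or the permutations that preserve $P$ and $\xi$ act transitively on the states.
\end{enumerate}
Then
\[
\Pr(e_{TD}<e_{BR})\ \ge\ 1-\frac{C}{m\Delta^2}.
\]
In cases (b) and (c), we also have $\E[e_{BR}^2-e_{TD}^2]\ge c\,m\Delta-C$.
\end{proposition}

The best approximation has expected gain $\frac mN\|K\|_F^2\le B^2m$. The advantage of TD is therefore of the same order as everything the features can achieve. When $\Delta$ is bounded below and $m$ is large, we get three consequences.
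\begin{itemize}
\item On-policy, one can take $B=2/(1-\gamma)$, and (b) covers all $m\le\frac14\tr L$. So \emph{on every such chain without self-loops, TD beats BR with high probability and on average for all large $m\le N/4$.} For random walks on groups, (c) covers every fixed ratio $m/N<1$.
\item In the range of $m$ given in (b), Propositions~\ref{prop:tail} and~\ref{prop:main} show that \emph{$\E e_{TD}^2<\E e_{BR}^2$ if and only if the problem is monotone.}
\item On every non-monotone problem in the range (a), \emph{TD wins with probability close to one and is infinitely worse on average.}
\end{itemize}
The result is specific to Markov chains. If $L$ were a non-symmetric orthogonal matrix with $H\succ0$, then $L'L=I$, and BR would return the best approximation for every reward and every feature space.

The proof first replaces the two gains by deterministic expressions (Lemmas~\ref{lem:cond} and~\ref{lem:equiv}), and then compares these expressions (Lemmas~\ref{lem:td} and~\ref{lem:br}). The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $B$ and may change from line to line. We write
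\[
\alpha=m/N,\qquad t=N-m\ge N/B .
\]
We take the columns of $\Phi$ to be orthonormal, and write $Z$ for a standard Gaussian matrix with the same span. Since $1-\gamma$ is an eigenvalue of $L$, we have $1-\gamma\ge1/B$. So the diagonal entries of $L$ and the real parts of its eigenvalues are at least $1/B$. In case (c), $H\succeq I/B$.

\paragraph{Green's functions}
For $k>0$, the matrix $G=(I+kL)^{-1}$ is the Green's function of the chain with discount $\gamma k/(1+k)$, up to a scalar factor and a diagonal similarity. The visits to $j$ include those that follow the first visit to $l$. The strong Markov property therefore gives the classical path product inequality \citep[see][]{johnson}:
\begin{equation}
\label{path}
G_{ij}\ \ge\ \frac{G_{il}G_{lj}}{G_{ll}}\ \ge\ 0\qquad\text{for all }i,j,l .
\end{equation}
The Neumann series also show that $0\le kG\le K$ entrywise. Hence $\|kG\|\le B$ and $\|G\|=\|I-kLG\|\le1+B^2$.

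Let $A$ be $L$ or $L'L$, with eigenvalues $\mu_j$. They satisfy $\operatorname{Re}\mu_j\ge B^{-2}$ and $|\mu_j|\le B^2$. The function $k\mapsto\tr(I+kA)^{-1}$ equals $N$ at $0$ and is at most $N/(1+kB^{-2})$. Its derivative is
\begin{equation}
\label{slope}
-\sum_j\operatorname{Re}\frac1{\mu_j^{-1}+2k+k^2\mu_j}<0,
\end{equation}
which lies between $-CN$ and $-cN$ for bounded $k$. So there is a unique $k_A>0$ such that $\tr(I+k_AA)^{-1}=t$, and $k_A\asymp\alpha$. From now on we fix
\[
k=k_L,\quad J=kL,\quad G=(I+J)^{-1},\quad M=I-G=JG,\quad \lambda=\frac{k^2}{k_{L'L}},\quad a=\frac\lambda{1+\lambda}.
\]
Then $k\asymp\lambda\asymp a\asymp\alpha$, and
\begin{equation}
\label{traces}
\tr M=m=\tr\big[J'J(J'J+\lambda I)^{-1}\big].
\end{equation}
Finally, let
\[
f=\|G\|_F^2,\quad d=t-f,\quad s=\tr(G'J^{-1}),\qquad
T_{TD}=2(s+t)-\frac{t^2}{d},\quad T_{BR}=\frac ta .
\]

\paragraph{Deterministic expressions for the gains}
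In the next two lemmas we assume (a), or (b), or that $H\succeq I/B$ and $t\ge N/B$. The last case includes (c).

\begin{lemma}
\label{lem:cond}
There is $\eta>0$, depending only on $B$, such that the event $\mathcal E=\{\lambda_{\min}(\Phi'H\Phi)>2\eta\}$ has probability at least $1-Ce^{-cN}$. Except possibly in case (a), $\E\|\Gamma_L\|^4\le C$.
\end{lemma}

\begin{proof}
We have $\|\Gamma_L\|\le1/\lambda_{\min}(\Phi'H\Phi)$ whenever this eigenvalue is positive. This settles the case $H\succeq I/B$. In the other cases we use the standard bound $\Pr(\|Z\|>\sqrt N+\sqrt m+y)\le e^{-y^2/2}$.

In case (a), let $\tau=\tr L/(N\|L\|)\in[B^{-2},1]$, so that $\alpha\le\tau^2/36$. Let $Q=I+H/\|L\|$. Then $0\preceq Q\preceq2I$ and $\tr Q=(1+\tau)N$. The min-max inequality of \citet{gordon} and Gaussian concentration give
\[
\Pr\big(\sigma_{\min}(Q^{1/2}Z)<\sqrt{\tr Q}-\sqrt{m\|Q\|}-y\big)\le Ce^{-cy^2}.
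\]
Moreover
\[
\sqrt{1+\tau}-\sqrt{2\alpha}-(1+\sqrt\alpha)\ge(\sqrt2-1)\tau-(\sqrt2+1)\tau/6>\tau/100 .
\]
Taking $y=\tau\sqrt N/400$, we get $\lambda_{\min}(\Phi'Q\Phi)\ge\sigma_{\min}(Q^{1/2}Z)^2/\|Z\|^2\ge1+c$ with the required probability.

In case (b), let $n$ be the number of eigenvalues of $H$ that are at least $\tr L/(4N)\ge1/(4B)$. From $\tr L\le n\|L\|+\frac14\tr L$ we get $n\ge3m/2$ and $n\ge cN$. Let $Z_1$ be the $n\times m$ Gaussian matrix of the coordinates of $Z$ along the corresponding eigenvectors. Since $H\succeq0$,
\[
\lambda_{\min}(\Phi'H\Phi)\ge\frac{\sigma_{\min}(Z_1)^2}{4B\|Z\|^2}.
\]
By \citet[Proposition 10.4]{hmt}, for $n-m\ge4$ and $x\ge1$,
\[
\Pr\Big(\sigma_{\min}(Z_1)\le\frac{n-m+1}{ex\sqrt n}\Big)\le x^{-(n-m+1)}.
\]
As $n-m\ge n/3\ge cN$, both claims follow.
\end{proof}

Let $\chi\in[0,1]$ be the piecewise linear function of $\lambda_{\min}(\Phi'H\Phi)$ that equals $0$ below $\eta$ and $1$ above $2\eta$. Put $\tilde\Gamma=\chi\Gamma_L$, and let $\tilde\Ga_{TD}$ be given by \eqref{gains} with $\tilde\Gamma$ in place of $\Gamma_L$.

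\begin{lemma}
\label{lem:equiv}
We have $d\ge cm$. The variables $\tilde\Ga_{TD}$ and $\Ga_{BR}$ have variance $O(1)$, and
\begin{gather*}
\E\tilde\Ga_{TD}=k^2(T_{TD}-t)+O(1),\qquad \E\Ga_{BR}=k^2(T_{BR}-t)+O(1),\\
\E\|\tilde\Gamma\|_F^2=k^2(t^2/d-t)+O(1).
\end{gather*}
\end{lemma}

\begin{proof}
Let $(A,\Gamma)$ be $(L,\tilde\Gamma)$ or $(L'L,\Gamma_{L'L})$. In both cases $\Gamma$ has rank at most $m$, norm at most $C$ and nonnegative trace. Rotate $\Phi$ into $e^{\varepsilon\Omega}\Phi$, where $\Omega$ is antisymmetric. On $\mathcal E$, the derivative at $\varepsilon=0$ is
\begin{equation}
\label{deriv}
\partial_\Omega\Gamma=(I-\Gamma A)\Omega\Gamma-\Gamma\Omega(I-A\Gamma).
\end{equation}
Outside $\mathcal E$, all the quantities below and their derivatives are bounded by polynomials in $N$. By Lemma~\ref{lem:cond}, that event contributes exponentially small terms, which we absorb in the errors.

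The Poincar\'e inequality on $SO(N)$ states that $\operatorname{Var}\psi\le\frac CN\E\|\nabla\psi\|_F^2$ \citep[Chapter 5]{meckes}. By \eqref{deriv}, both $\|\Gamma\|_F^2$ and $\tr(\Theta\Gamma)$, for any fixed $\Theta$ with $\|\Theta\|\le C$, have gradients of size $O(\sqrt m)$ on $\mathcal E$. Their variances are therefore $O(1)$.

By rotation invariance, $\E\,\partial_\Omega\Gamma=0$ and $\E\,\partial_\Omega(\Gamma'\Gamma)=0$. We take $\Omega=\Omega_{ij}=\mathbf e_i\mathbf e_j'-\mathbf e_j\mathbf e_i'$, where $(\mathbf e_i)$ is the canonical basis, and sum using
\begin{equation}
\label{contract}
\sum_{i,j}X\Omega_{ij}Y\mathbf e_j\mathbf e_i'=X\tr Y-XY'.
\end{equation}
Since $\tr(I-A\Gamma)=t$, the first identity gives
\[
\big\|\E\big[(I-\Gamma A)\tr\Gamma-t\Gamma\big]\big\|\le C .
\]
Let $\hat k=\E\tr\Gamma/t\in[0,C]$. By the variance bound, $\|\hat kI-(\E\Gamma)(I+\hat kA)\|\le C/N$. So $\E\Gamma$ is within $C/N$ of $\hat k(I+\hat kA)^{-1}$. From $\tr(A\Gamma)=m$ we deduce $\tr(I+\hat kA)^{-1}=t+O(1)$, and then $\hat k=k_A+O(1/N)$ by \eqref{slope}. Thus
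\begin{equation}
\label{mean}
\big\|\E\Gamma-k_A(I+k_AA)^{-1}\big\|\le C/N .
\end{equation}
For $A=L'L$ this gives $\E\Ga_{BR}=k^2t/\lambda+O(1)$, and $t/\lambda=T_{BR}-t$. For $A=L$ it gives $\E\tr(K'\Gamma)=k^2s+O(1)$.

It remains to compute $\nu=\E\|\Gamma\|_F^2$ for $A=L$. We apply \eqref{contract} to $\partial_\Omega(\Gamma'\Gamma)$. The terms of the form $X\tr Y$ add up to
\[
\Gamma'(I-\Gamma L)\tr\Gamma-t\,\Gamma'\Gamma-\Gamma'\tr\big[(I-\Gamma L)'\Gamma\big]+(I-L\Gamma)'\,\|\Gamma\|_F^2 .
\]
The third term vanishes, because $\Gamma L\Gamma'=\Gamma'$. The four terms of the form $XY'$ have bounded norm and rank at most $m$. Now multiply on the right by $G$, and take the trace and the expectation. By \eqref{mean} and the variance bound, we may replace $\tr\Gamma$ by $kt$, and $\tr[(I-L\Gamma)'G]$ by $f$, at a cost of $O(m)$. Using $(I+kL)G=I$, we obtain
\[
t\big(k\,\E\tr(\Gamma'G)-\nu\big)+\nu f=O(m).
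\]
Since $\E\tr(\Gamma'G)=kf+O(1)$ and $kt=O(m)$, this reads $\nu d=k^2ft+O(m)$. Here $f\ge t^2/N$, so $k^2ft\ge cm^2$, while $0\le\nu\le Cm$. For $m\ge C$ it follows that $d\ge cm$, and then that $\nu=k^2ft/d+O(1)$. We conclude with $ft/d=t^2/d-t$.
\end{proof}

\paragraph{The two key inequalities}
The number $T_{TD}$ depends on a Green's function, and $T_{BR}$ on the singular values of $L$. We compare both with
\[
T_0=t/\alpha .
\]

\begin{lemma}
\label{lem:td}
(1) For every problem, $s+t\ge T_0$. (2) If the problem is monotone, then $T_{TD}\ge T_0$. (3) If moreover $GG'$ and $G'G$ have the same diagonal, then $T_{TD}\ge t^2/d$.
\end{lemma}

\begin{proof}
Write $g_i=G_{ii}>0$, $F_{ij}=G_{ij}^2$ and $s_i=\sum_jG_{ij}(J^{-1})_{ij}$, so that $\sum_ig_i=t$ and $\sum_is_i=s$. The matrix $J^{-1}$ has nonnegative entries and equals $G+GJ^{-1}$. By \eqref{path},
\[
s_i=\sum_lF_{il}+\sum_lG_{il}\sum_jG_{ij}(J^{-1})_{lj}\ \ge\ \sum_lF_{il}\Big(1+\frac{s_l}{g_l}\Big).
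\]
Hence $z_i=1+s_i/g_i$ satisfies $g_iz_i\ge g_i+\sum_jF_{ij}z_j$. Iterate the map $u\mapsto(1+\sum_jF_{ij}u_j/g_i)_i$ from $0$. The iterates increase and stay below $z$. Their limit $u$ satisfies
\begin{equation}
\label{renewal}
g_iu_i=g_i+\sum_jF_{ij}u_j\quad\text{for all }i,\qquad\qquad\sum_ig_iu_i\le s+t .
\end{equation}
Keeping only the term $j=i$ shows that $g_i<1$ and $u_i\ge1/(1-g_i)$. The $g_i$ have mean $1-\alpha$, so Jensen's inequality gives
\begin{equation}
\label{jensen}
\sum_i\frac{g_i}{1-g_i}\ge T_0 .
\end{equation}
This proves (1).

Now assume $H\succeq0$, and let $h_i=g_i-\sum_jF_{ij}$ and $h^*_j=g_j-\sum_iF_{ij}$. These are the diagonal entries of
\[
\tfrac12(G+G')-GG'=kGHG'\qquad\text{and}\qquad\tfrac12(G+G')-G'G=kG'HG .
\]
Both families are therefore nonnegative, and each sums to $d$. Multiply the $i$-th equation of \eqref{renewal} by $2u_i$ and sum over $i$. This yields the energy identity
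\begin{equation}
\label{energy}
2\sum_ig_iu_i=\sum_jh^*_ju_j^2+\sum_i\Big[h_iu_i^2+\sum_{j\ne i}F_{ij}(u_i-u_j)^2\Big].
\end{equation}
Summing the equations of \eqref{renewal} directly gives $\sum_jh_j^*u_j=t$. By the Cauchy--Schwarz inequality, the first sum on the right of \eqref{energy} is at least $t^2/d$. Next, the $i$-th equation can be written
\[
g_i=h_iu_i+\sum_{j\neq i}F_{ij}(u_i-u_j),
\]
and the weights on the right add up to $g_i-g_i^2$. By Cauchy--Schwarz again, the $i$-th bracket in \eqref{energy} is at least $g_i/(1-g_i)$. With \eqref{jensen} we obtain $2(s+t)\ge t^2/d+T_0$, which is (2).

In case (3) we have $h=h^*$, so the right side of \eqref{energy} is at least $2t^2/d$.
\end{proof}

\begin{lemma}
\label{lem:br}
Let $V=\|M-\alpha I\|_F^2$. If $\|J\|\le1$, then
\[
Na-m\ \ge\ \frac{1-\|J\|}{1+\|J\|}\cdot\frac{V}{\|M\|^2+a\|G\|^2}.
\]
In particular $T_{BR}\le T_0$.
\end{lemma}

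\begin{proof}
Let $Y=M-aI$ and
\[
W=(1-a)G'(J'J+\lambda I)G=(1-a)M'M+aG'G=Y'Y+a(1-a)I .
\]
By \eqref{traces}, $m=(1-a)\tr(M'MW^{-1})$ and $\tr Y=m-Na$. Direct expansion gives
\[
(1-a)M'M-aW=(1-2a)Y'Y+a(1-a)(Y+Y').
\]
Multiply by $W^{-1}$, use $a(1-a)W^{-1}=I-Y'YW^{-1}$, and take the trace. This gives
\[
m-Na=2(m-Na)+\tr\big[(I-M-M')\,Y'YW^{-1}\big].
\]
The last trace therefore equals $Na-m$. Its first factor satisfies
\[
I-M-M'=G'(I-J'J)G\succeq\frac{1-\|J\|^2}{(1+\|J\|)^2}\,I .
\]
Its second factor $Y'YW^{-1}$ is positive semidefinite, with trace at least $\|Y\|_F^2/\|W\|$. Finally, $\|Y\|_F^2\ge V$ because $\tr M=\alpha N$, and $\|W\|\le\|M\|^2+a\|G\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We first show that in all three cases
\begin{equation}
\label{gap}
\E\tilde\Ga_{TD}-\E\Ga_{BR}\ge c\,m\Delta-C .
\end{equation}

\emph{Preliminaries for (a) and (b).} If $z$ is a complex number with $|z|\le1$ and $x=\operatorname{Re}z\ge0$, then
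\[
\operatorname{Re}\frac z{1+z}=\frac{x+|z|^2}{1+2x+|z|^2}\ge\frac x2 .
\]
Let $k_1=2m/\tr L$. In both cases $k_1\|L\|\le1$, so this applies to the eigenvalues of $k_1L$. It gives $N-\tr(I+k_1L)^{-1}\ge m$, and so $k\le k_1$. Hence
\begin{equation}
\label{normJ}
\|J\|\le\frac{2m\|L\|}{\tr L}\le1-\frac1B .
\end{equation}
From $M-\alpha I=((1-\alpha)J-\alpha I)G$ and $\|G^{-1}\|\le2$ we get $V\ge ck^2N\Delta$. Also $\|M\|^2+a\|G\|^2\le C\alpha$. By Lemma~\ref{lem:br},
\[
\delta:=\frac{Na-m}{m}\ge c\Delta,\qquad\text{and}\qquad T_{BR}=\frac{T_0}{1+\delta}.
\]
We have $k^2T_0\ge cm$ and $\Delta\le B^2$. By Lemma~\ref{lem:equiv}, inequality \eqref{gap} will thus follow from
\begin{equation}
\label{enough}
T_{TD}-T_{BR}\ge\tfrac14T_0\min(\delta,1).
\end{equation}

\emph{Case (b).} Lemma~\ref{lem:td}(2) gives $T_{TD}-T_{BR}\ge T_0\,\delta/(1+\delta)$, which implies \eqref{enough}.

\emph{Case (a).} Here $\alpha\le1/36$, and the first inequality of \eqref{normJ} gives $\|J\|^2\le\alpha/9$. So $\|J\|\le\frac1{18}$, $\|G\|\le\frac{18}{17}$ and $\|M\|\le\frac1{17}$. By \eqref{traces}, $m\le N\|J\|^2/\lambda$, so $a\le\lambda\le\frac19$. Put $\varepsilon=V/(t\alpha)$, and note that $t\alpha\ge\frac{35}{36}m$. From $V\le N\|J\|^2\|G\|^2\le m/8$ we get $\varepsilon\le\frac17$. Lemma~\ref{lem:br} gives $m\delta\ge\frac{17}{19}\cdot\frac{289}{37}V$, and so $\varepsilon\le\delta/6$. Together these bounds give $\varepsilon/(1-\varepsilon)\le\frac15\min(\delta,1)$.

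Since $f=t^2/N+V$, we have $d=t\alpha(1-\varepsilon)$, that is $t^2/d=T_0/(1-\varepsilon)$. By Lemma~\ref{lem:td}(1),
\[
T_{TD}-T_{BR}\ge T_0\Big(\frac\delta{1+\delta}-\frac\varepsilon{1-\varepsilon}\Big)\ge\Big(\frac12-\frac15\Big)T_0\min(\delta,1),
\]
which implies \eqref{enough}.

\emph{Case (c).} We may take $\chi=1$. The matrices $GG'$ and $G'G$ have the same diagonal: they are equal if $L$ is normal, and both diagonals are constant in the transitive case. By Lemmas~\ref{lem:equiv} and~\ref{lem:td}(3), $\E\Ga_{TD}\ge\E\|\Gamma_L\|_F^2-C$. Let $\Pi=\Phi\Phi'$, $X=\Phi'L'\Pi L\Phi$ and $D=\Phi'L'(I-\Pi)L\Phi$. Then
\[
\|\Gamma_L\|_F^2-\Ga_{BR}=\tr X^{-1}-\tr(X+D)^{-1}=\int_0^1\tr\big[(X+\theta D)^{-2}D\big]\,d\theta\ge B^{-4}\tr D .
\]
Let $L_0=L-\frac{\tr L}NI$, and let $\phi$ be a uniform unit vector. By rotation invariance,
\[
\E\tr D=\frac{mt}{N-1}\,\E\big[\|L_0\phi\|^2-(\phi'L_0\phi)^2\big]\ge\frac{mt}{N-1}\Big(1-\frac2{N+2}\Big)\Delta\ge c\,m\Delta .
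\]
This completes the proof of \eqref{gap}.

\emph{From gains to errors.} Let $R=e_{BR}^2-\|v-\tilde\Gamma r\|^2$. Given $\Phi$, this is a quadratic form in $r$ of norm at most $C$, rank at most $4m$ and trace $\tilde\Ga_{TD}-\Ga_{BR}$. With Lemma~\ref{lem:equiv}, this gives $\operatorname{Var}R\le Cm$, while $\E R\ge c\,m\Delta-C$ by \eqref{gap}. If $m\Delta$ exceeds a large constant, Chebyshev's inequality gives $\Pr(R\le0)\le C/(m\Delta^2)$. Otherwise this bound is trivial, since $\Delta\le B^2$. On $\mathcal E$ we have $R=e_{BR}^2-e_{TD}^2$, so the first claim follows from Lemma~\ref{lem:cond}.

In cases (b) and (c), Lemma~\ref{lem:cond} and the Cauchy--Schwarz inequality give
\[
\E|\Ga_{TD}-\tilde\Ga_{TD}|\le Cm\,\E\big[(1+\|\Gamma_L\|^2)\mathbf 1_{\mathcal E^c}\big]\le C ,
\]
so the second claim follows from \eqref{gap}.
\end{proof}

\paragraph{Relation to earlier work}
\citet{schoknecht} showed that each method is optimal for its own seminorm. \citet{yu} and \citet{scherrer} bounded each error by a multiple of the best one, in the worst case over rewards. \citet{mou} and \citet{amortila} established minimax optimality properties of the approximation factor of TD. \citet{li} compared worst-case guarantees of the two online algorithms, and \citet{fujimoto} showed that the Bellman error can be a poor proxy for the value error. None of these results orders the errors of the two solutions on a general chain.

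For reversible chains, TD minimizes the error in the norm induced by $L$; \citet{ollivier} develops this for nonlinear approximations too. TD is thus automatically better in that norm. Proposition~\ref{prop:always} concerns the $\xi$-weighted norm, which neither method minimizes, and it adds a converse.

Lemma~\ref{lem:equiv} is a statement of a known type, proved by the standard technique of integration by parts on the orthogonal group. \citet{lejeune} give first and second order equivalents of $\Gamma_A$ for symmetric positive semidefinite $A$. \citet{brellmann} give equivalents for regularized LSTD with random features, assuming a positive definite symmetric part. Both take $m$ proportional to the dimension, and neither compares TD with BR. We included a proof because we need non-monotone problems and an $O(1)$ error for all $m$. To our knowledge, the comparison itself (Lemmas~\ref{lem:td} and~\ref{lem:br}) and the three propositions are new.

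\section{Two Examples}
\label{sec:examples}

\paragraph{Example 1}
Consider the deterministic cycle with uniform $\xi$. Let $N\to\infty$ with $m/N\to\alpha\in(0,1)$. The traces of $P^j$ vanish for $0<j<N$, so $k\to\alpha/(1-\alpha)$ and $G$ approaches $(1-\alpha)(I-\alpha\gamma P)^{-1}$. Summing geometric series in Lemma~\ref{lem:equiv} gives
\[
\Ga_{TD}/N\to\frac{\alpha}{1-\alpha\gamma^2}
\]
in probability. The eigenvalues of $L'L$ are $1+\gamma^2-2\gamma\cos(2\pi j/N)$. It follows that $\Ga_{BR}/N$ tends to the positive root $g$ of
\[
\big((1+\gamma^2)g+1-\alpha\big)^2-4\gamma^2g^2=1 .
\]
As $\gamma\to1$, the ratio of the two gains tends to $4/(2-\alpha)$. On this strongly non-reversible chain, TD gains between two and four times as much as BR from the same features.

\paragraph{Example 2}
Case (b) needs a restriction on $m$. Take $N/2$ disjoint copies of the two-state chain $P=\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$ used by \citet{ndp} and \citet{scherrer}, with uniform $\xi$. This problem is monotone exactly when $\gamma\le2\sqrt2-2$. For $m$ large and in the range of (b), TD is therefore better on average exactly for these discount factors.

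Now take $\gamma=4/5$, for which $H\succ0$, and $\alpha=26/33$. Then $k=10$, and the blocks are
\[
J=\begin{pmatrix}10&-8\\0&2\end{pmatrix},\qquad G=\frac1{33}\begin{pmatrix}3&8\\0&11\end{pmatrix}.
\]
Per block, $t=\frac{14}{33}$, $f=\frac{194}{1089}$ and $s=\frac3{11}$, and $\lambda$ is the positive root of $13\lambda^2+798\lambda-1400$. By Lemma~\ref{lem:equiv}, the gains per block tend to about $23.8$ for TD and $24.9$ for BR. With this many features, BR is better on average although the problem is monotone.

\section{Conclusion and Future Work}

For isotropic rewards, we have compared TD and BR at three levels. TD is at least as good for every feature space exactly when the chain is reversible. In the range of Proposition~\ref{prop:main}(b), it is better on average over isotropic feature spaces exactly when the problem is monotone. In the range of Proposition~\ref{prop:main}(a), it is better for most feature spaces, with no assumption of stationarity or monotonicity. Its typical advantage comes from the positivity of the Green's function and from inequality~\eqref{path}, which the worst-case bounds do not use.

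Several questions remain open. We conjecture that on-policy, TD typically wins for every fixed ratio $m/N<1$, but we have proved this only for normal and transitive chains. Example~2 shows that a proof must use more than monotonicity. Proposition~\ref{prop:main} concerns Gaussian features that are isotropic for $\xi$, and its constants are not explicit, so it does not predict the win ratios of small simulations. By Proposition~\ref{prop:always} it cannot hold for all feature distributions, and it would be useful to know which smooth or learned features it extends to. Finally, we have compared the exact solutions only, and the effect of sampling noise on the comparison remains to be studied.

\end{document}
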